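# PERFECT CONCEALMENT: LOTTERY CIRCUITS WHOSE MASKS ARE FAIR COINS

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking a random transformer can create a task-functional circuit, and refilling the pruned weights can make their histogram look nearly Gaussian again. We ask whether a more thorough audit of the weights must expose the selection. It need not. For every stable normalisation-free transformer, we construct a mask on a polynomially larger random transformer that approximates it, both before and after task-agnostic refill. The mask is exactly a sequence of fair coin flips independent of the weights, and the completed weights are exactly i.i.d. Gaussian. Only the coordinate signs of the frozen embedding and unembedding are withheld from the auditor. The residual stream matters. Plain ReLU networks of width $n$ can conceal any target of fixed depth, but beyond depth $\Theta(\log n)$ no concealed mask can make even one margin reliably positive after refill. In an additive model we determine the exact price of concealment. For a square matrix of $N$ weights, it lowers the best margin from order $N^{1/2}$ to order $N^{1/4}$.

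## 1 Introduction

*The Lottery Circuit Hypothesis* (Anonymous, 2027; henceforth LCH) randomises the attention and MLP weights of a language model, keeps its embeddings, and recovers task performance by masking. It then refills the pruned coordinates without task feedback. Much of the performance survives, although in most of the models a closer Gaussian fit costs accuracy.

The diagnostics in LCH are pooled and layerwise histograms. An auditor could also examine spectra, correlations, or products of matrices from different layers. She could even demand the original random draw and the mask. One might expect some such statistic to reveal a selection strong enough to install a deep computation.

We therefore ask: **what can a mask compute if its joint law with the weights is exactly that of random pruning?**

There is room for a nontrivial answer because the network's function also depends on how its weights align with the embeddings. The embeddings offer only one sign per residual coordinate to hide behind, however, and they sit at the ends of the network. Those few signs must protect selection in every layer. We make three contributions:

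1. We show that perfectly concealed masks approximate transformers of any depth, with overhead polynomial in the target's size and stability (§3).
2. We show that plain square networks conceal every fixed-depth target, and that concealed margin synthesis in them ends at depth $\Theta(\log n)$ (§4).
3. We find the optimal concealed margin in an additive model, and give an audit that succeeds once the input embedding is available (§5).

## 2 Related work and preliminaries

**Masks, completion and the interface.** Let $X$ collect the randomised weights, which are i.i.d. $\mathcal N(0,1)$. Scale factors are written explicitly. Given a binary mask $M$ and a fill scale $\nu\in[0,1]$, the completed weights are

$$W=M\odot X+\nu(1-M)\odot Z,$$

where $Z$ is standard Gaussian and independent of everything else. Thus $\nu=0$ is zero pruning and $\nu=1$ is full refill.

The *interface* consists of an embedding $E=\operatorname{diag}(s)E^0\in\mathbb R^{n\times d}$ and an unembedding $D=D^0\operatorname{diag}(s)$. The matrices $E^0,D^0$ are fixed and public. The *key* $s\in\{\pm1\}^n$ is uniform and independent of $X$. We assume

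$$E^{0\top}E^0=nI,\qquad D^0D^{0\top}=nI,$$

and that the rows $e_j$ of $E^0$ and the columns of $D^0$ have norm at most $m$. Pretraining produces such random signs whenever the initialisation, architecture and optimiser are symmetric under sign flips of residual coordinates.

A *masking rule* chooses $M$ from $X$, $s$, the target and private randomness. It is **perfectly concealed** if, averaged over $s$, the mask bits are independent fair coins, independent of $X$. We call this law of $(X,M,Z)$ the *null law*. No test on these arrays can distinguish such a rule from random pruning, even with knowledge of the target. For $\nu=1$, the array $W$ is exactly i.i.d. standard Gaussian.

Throughout, $\sigma$ is the ReLU, matrix norms are spectral, and $c,C>0$ are absolute constants that may change between occurrences.

**Concealment and strong lottery tickets.** The closest result is Proposition 24 of LCH. It combines Gaussian completed weights with one positive linear margin, using an independent random feature sign for every weight. We have only $n$ signs for the whole network, and we also disclose the mask. We borrow the orientation masks of LCH's Theorem 2.

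Strong lottery ticket theorems approximate arbitrary networks by pruning (Malach et al., 2020; Pensia et al., 2020), including normalisation-free transformers (Otsuka et al., 2026). The best of them need much less width than we do, but they provide neither concealment nor tolerance of refill.

**Undetectable modifications.** Goldwasser et al. (2022) and Choudhary et al. (2026) construct computationally undetectable backdoors, and Draguns et al. (2026) hide encrypted circuits in host models. Bogdanov et al. (2026) obtain statistical undetectability for collisions planted in a Gaussian projection. Our requirement is exact equality of laws, as in perfect secrecy and perfectly secure steganography (Shannon, 1949; Cachin, 1998). What we hide is a whole computation, installed by masking.

**Programming random networks.** Random transformers can be controlled through trained embeddings (Zhong & Andreas, 2024; Liu et al., 2026) or soft prompts (Hsu & Lai, 2026). Our interface is frozen and independent of the target. From bias-only learning (Williams et al., 2024) we take the idea of selecting neurons through their biases.

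## 3 Constructing concealed circuits in random transformers

**One sign can protect many mask bits.** For a sign array $q$, the *orientation mask* is $M=\mathbf 1\{q\odot X>0\}$. It satisfies

$$M\odot X=\tfrac12X+\tfrac12q\odot|X|.\tag{1}$$

It is perfectly concealed whenever $q$ is uniform given $X$. The next lemma is the majority encoding used in random access codes (Ambainis et al., 2008).

**Lemma 1 (majority pad).** *Let $\mu\in\mathbb R^R$ be supported on $K$ coordinates, with $\|\mu\|_\infty\le1/(2\sqrt K)$. There are laws $\mathcal L_+(\mu)$ and $\mathcal L_-(\mu)$ on $\{\pm1\}^R$, with means $\mu$ and $-\mu$, whose average is uniform.*

**The target.** An input is a sequence of tokens in $\mathbb R^d$ whose first coordinate is $1$. With matrices acting tokenwise, the target is

$$a_0=x,\qquad z_\ell=\sum_{j<\ell}G_{\ell j}a_j,\qquad a_\ell=\phi_\ell(z_\ell)\quad(1\le \ell\le L),\qquad f(x)=z_{L+1}.$$

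Each $\phi_\ell$ is a parameter-free map on sequences, such as an activation or softmax attention applied to stacked queries, keys and values. Unrolling the residual stream puts every normalisation-free transformer in this form. We stack the vectors and write $z=Ga$.

Fix a set $\mathcal X$ of inputs. The target has *size* $m$ if $a$ and $z$ have at most $m$ coordinates, the entries of $G$ are at most $m$ in magnitude, and $\|a\|\le m$ at every token of every input. It is *$\Lambda$-stable*, with $\Lambda\ge1$, if the following holds for all $\eta\le1/\Lambda$: adding arbitrary errors of norm at most $\eta$ to each $z_\ell$ at each token moves $a$ and $f$ by at most $\Lambda\eta$ at each token.

A ReLU chain whose matrices have norm at most one is $(L+1)^2$-stable. For transformers on bounded tokens, $m$ and $\Lambda$ can be chosen independently of sequence length, although they may grow rapidly with depth.

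**The random network.** Starting from $h_0=Ex$, each block applies

$$h\mapsto h+w^{-1/2}U\phi(n^{-1/2}Vh),$$

where $w$ is the number of columns of $U$. There are $L$ *core* blocks, with the maps $\phi_1,\dots,\phi_L$ and random weights. Before each core block, and after the last, we place an *adapter*: a random ReLU block with $k$ neurons. Only adapters are masked. The core keeps its random weights.

The direct path from embedding to unembedding contains no maskable weight. We therefore measure the blocks' contribution to the logits, $F(x)=n^{-1/2}D(h_{\rm end}-h_0)$.

**Theorem 2 (perfect concealment at any depth).** *Let the target have size $m$ and be $\Lambda$-stable. Let $0<\varepsilon,\delta<1$, and suppose*

$$k\ge\big(2m\Lambda/(\varepsilon\delta)\big)^C,\qquad n\ge k^C.$$

*There is a perfectly concealed masking rule such that, for each $\nu\in[0,1]$, with probability at least $1-\delta$,*

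$$\|F(x)-f(x)\|\le\varepsilon\quad\text{at every token of every }x\in\mathcal X.$$

The rule first selects about $\sqrt k$ adapter neurons whose random weights supply the missing couplings between core blocks. It then uses Lemma 1 to align each adapter row with or against the constant component of the embedding. This creates biases that keep the selected neurons linear and silence the others. The biases are invisible without the key.

Some width is necessary, by Shannon's counting argument. Suppose $N$ targets with the same blocks are pairwise more than $2\varepsilon$ apart. Under the common null law, each is approximated by $W$ and some key with probability at least $1-\delta$. A given $W$ serves at most $2^n$ of them, so $2^n\ge(1-\delta)N$.

Much of the conclusion also holds for a public interface.

**Corollary 3 (fixed interface).** *Fix $(E,D)=(E^0,D^0)$. Under the hypotheses of Theorem 2, the same approximation is achieved by a rule for which every statistic of $(X,M,Z)$ invariant under sign flips of residual coordinates has its null distribution.*

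These statistics include, jointly, the entire mask, all weight magnitudes, all singular values, and every product $VU$ of a read matrix with a write matrix.

## 4 Concealment without a residual stream

Now consider a plain network at He initialisation:

$$h_0=Ex,\qquad z_\ell=\sqrt{2/n}\,W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad F=z_{L+1}.$$

Here $L\ge1$, the matrices $W_1,\dots,W_L$ are $n\times n$, and $W_{L+1}$ is a single row. Every weight is maskable.

**Each layer can pass a new key to the next.** A layer can spend its key on correlating its rows with fresh private signs. Its mask reveals nothing about those signs, so they can serve as the next layer's key.

**Theorem 4 (fixed depth).** *Let $f(x)=T_{L+1}\sigma(T_L\cdots\sigma(T_1x))$ be scalar, with all dimensions at most $m$ and $\|T_\ell\|\le1$. Let $0<\varepsilon,\delta<1$ and $n\ge(2^Lm/(\varepsilon\delta))^{C2^L}$. There are a number $A\ge1$ and a perfectly concealed rule such that, for each $\nu\in[0,1]$, with probability at least $1-\delta$,*

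$$\sup_{\|x\|\le1}|F(x)/A-f(x)|\le\varepsilon.$$

**Depth eventually defeats every concealed rule.** The width in Theorem 4 is polynomial only for fixed $L$. The next theorem shows that exponential growth in $L$ is unavoidable, even for a task with one example.

**Theorem 5 (logarithmic depth threshold).** *Let $\nu=1$ and fix a unit vector $x$.*

*(a) Some perfectly concealed rule has $\Pr\{F(x)>0\}\ge1-C^Lm^2/n$.*

*(b) Every perfectly concealed rule has $\Pr\{F(x)>0\}\le\frac12+C\sqrt n\,e^{-cL}+CLe^{-cn}$.*

Without concealment this task is easy at any subexponential depth, since one can simply keep the positive weights of the output row. Noise is known to limit signal propagation for typical inputs (Schoenholz et al., 2017). Part (b) needs more, because the key and the mask may be arbitrarily dependent.

## 5 From concealment to task margins

**The optimal concealed margin is a Gaussian width.** Take the additive model of LCH with one comparison. Let $h\in\mathbb R^N$ be a unit readout, let $\mathcal G$ be a subgroup of $\{\pm1\}^N$, and let the key $\gamma$ be uniform on $\mathcal G$ and independent of $X$. Define

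$$r=\langle\gamma\odot h,M\odot X\rangle,\qquad \Psi(y)=\max_{g\in\mathcal G}\langle g\odot h,y\rangle,\qquad w=\mathbb E\Psi(X).$$

**Theorem 6 (price of concealment).** *The maximum of $\mathbb Er$ over perfectly concealed rules is exactly $w/2$. Moreover, for every $t>0$:*

*(a) Some perfectly concealed rule has $r\ge w/2-t$ with probability at least $1-2e^{-t^2/2}$.*

*(b) The test $\Psi((2M-1)\odot X)>w+t$ fires with probability at most $e^{-t^2/2}$ under the null law. Under any rule, it fires with probability at least $\Pr\{r>w/2+t\}-e^{-t^2/2}$.*

Thus perfect concealment gives way to reliable detection within a window of constant width.

Take $h=N^{-1/2}\mathbf 1$. With one secret sign per weight, $w/2=\sqrt{N/(2\pi)}$. This is the drift in Eq. (6) of LCH, so concealment is then free. For an $n\times n$ matrix between a tied embedding and unembedding, the group is instead $\{ss^\top\}$, and

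$$\frac w2=\frac1{2n}\,\mathbb E\max_s s^\top Xs=\Big(\frac{P_*}{\sqrt2}+o(1)\Big)N^{1/4}.$$

Here $P_*=\lim n^{-3/2}\,\mathbb E\max_s\sum_{i<j}X_{ij}s_is_j\approx0.763$ is the Sherrington–Kirkpatrick ground-state constant. The limit exists by Guerra & Toninelli (2002).

**Reading the input embedding suffices for an audit.** The following uses a standard dimension argument (see Kamath et al., 2020). In the model of §3, fix a distribution on one-token inputs. Let $\mathcal S\subset L^2$ be the span of the $n$ coordinates of $h_{\rm end}-h_0$. This space depends only on $(E,W)$.

**Proposition 7 (an audit that works).** *Let $f_1,\dots,f_N$ be orthonormal, and let test $i$ fire when $\operatorname{dist}(f_i,\mathcal S)\le1/2$. It fires whenever $\|F-f_i\|_{L^2}\le1/2$. Under any reference law for $(E,W)$, its firing probability averaged over $i$ is at most $4n/(3N)$.*

Parities give exponentially many orthonormal targets of polynomial size and stability. Theorem 2 conceals each of them perfectly at polynomial width. Once $E$ is disclosed, the corresponding test exposes almost every one.

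## 6 Conclusion

A mask can have exactly the law of random pruning and still install a prescribed deep computation that survives refill. Residual networks permit this at any depth, whereas plain networks lose the ability at logarithmic depth. Weight statistics that ignore the interface therefore cannot, in general, certify that no task-guided selection took place. An audit of provenance must examine how the weights align with the embeddings.

## A Theory: proofs

We use the inequalities of Hoeffding, Bernstein and Dudley, Gaussian concentration, and the $O(\sqrt n)$ norm bound for matrices with independent centred sub-Gaussian entries. All are in Vershynin (2018).

### A.1 The majority pad

*Proof of Lemma 1.* Let $I$ be the $K$ supporting coordinates and let $q$ be uniform. Put $S=\sum_{i\in I}q_i$ and $b=\mathbb E|S|/K$. Hölder's inequality gives

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{K/3},$$

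so $|\mu_i|\le b$. Take independent signs $\zeta_i$ with means $\mu_i/b$, and set

$$\psi(q)=\mathbb E_\zeta\operatorname{sgn}\sum_{i\in I}\zeta_iq_i,\qquad\operatorname{sgn}0=0.$$

The function $\psi$ is odd and bounded by one. Hence $1\pm\psi$ are probability densities relative to the uniform law, and their average is one. By symmetry, $\mathbb E[q_i\psi(q)]=b\,\mathbb E\zeta_i=\mu_i$ for $i\in I$, and this expectation vanishes for $i\notin I$. ∎

Both densities are at most two. Negating $\mu_i$ has the same effect on the laws as negating $q_i$.

### A.2 Concealment in residual networks

*Proof of Theorem 2.* Put $\Pi=2m\Lambda/(\varepsilon\delta)$. The notation $\tilde O$ hides a factor $(\Pi\log k)^{O(1)}$ with an absolute exponent. We choose the constant in the theorem last, so that any fixed positive power of $k$ dominates these factors. There are $R\le mk$ adapter neurons. Write $[u,v]=\langle u,v\rangle/\sqrt n$, and let $\prec$ mean "belongs to an earlier block", with the input first and the output last.

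**Step 1: reserve key coordinates.** Choose $J\subset\{1,\dots,n\}$ with $|J|=\lceil n^{3/4}\rceil$ and

$$\Sigma=|J|^{-1}\sum_{j\in J}e_je_j^\top\succeq I/2.$$

Such a set exists because a uniformly random one has $\mathbb E\|\Sigma-I\|_F^2\le m^4/|J|$. Condition throughout on the signs $s_j$ with $j\notin J$.

For each coordinate $\beta$ of $a$, define a write vector $p_\beta$ and a scale $c_\beta$. For an input coordinate, $p_\beta$ is the column of $E$ with its $J$-entries zeroed, and $c_\beta=1$. For a core activation, $p_\beta$ is the column of that block's $U$, and $c_\beta=w^{-1/2}$. For each coordinate $\alpha$ of $z$, let the read vector $r_\alpha$ be the corresponding core row, or the row of $D$ with its $J$-entries zeroed.

Put $\Gamma_{\alpha\beta}=[r_\alpha,p_\beta]$, except that $\Gamma_{\alpha\beta}=0$ for input–output pairs. Zeroing $J$ changes the normalised Gram entries of the interface by at most $m^2|J|/n$. By Chebyshev's inequality, with probability at least $1-\delta/3$ the core satisfies, for all indices,

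$$\Gamma_{\alpha\beta}=\tilde O(1),\qquad \Big|\frac{\langle r_\alpha,r_{\alpha'}\rangle}n-\mathbf 1_{\alpha=\alpha'}\Big|\le\frac1k,\qquad\Big|\frac{\langle p_\beta,p_{\beta'}\rangle}n-\mathbf 1_{\beta=\beta'}\Big|\le\frac1k.\tag{2}$$

**Step 2: select neurons.** For $\beta\prec\alpha$, put $\Delta_{\alpha\beta}=G_{\alpha\beta}/c_\beta-\Gamma_{\alpha\beta}$. Assign to this pair $\lceil4\pi\sqrt k\,|\Delta_{\alpha\beta}|\rceil$ neurons of the adapter immediately before $\alpha$, using disjoint sets for different pairs. Under (2), the total number assigned is $K=\tilde O(\sqrt k)\le k$.

Let $v_i,u_i$ be neuron $i$'s read row and write column before masking, and let $v_i',u_i'$ be their completed versions. A neuron assigned to $(\alpha,\beta)$ is *active* if

$$\Delta_{\alpha\beta}\langle r_\alpha,u_i\rangle\langle v_i,p_\beta\rangle>0.$$

All other neurons are inactive. If (2) fails, declare every neuron inactive. Let $\mathcal A$ be the active set, and put $\chi_i=1$ on $\mathcal A$ and $\chi_i=-1$ elsewhere. None of these choices uses $(s_j)_{j\in J}$.

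**Step 3: write the biases.** Let $\iota$ be the first basis vector of $\mathbb R^d$ and let $\Theta=k^{1/8}$. For $j\in J$ put

$$\mu_{ij}=\chi_i\,\frac{\sqrt{2\pi n}\,\Theta}{|J|}\,e_j^\top\Sigma^{-1}\iota.$$

Then $|\mu_{ij}|=O(m\Theta n^{-1/4})\le1/(2\sqrt R)$. Independently for each $j\in J$, draw the orientations of $(v_{ij})_{i\le R}$ from $\mathcal L_{s_j}(\mu_{\cdot j})$. Draw all other orientations uniformly.

Given $X$, the signs $(s_j)_{j\in J}$ are independent and uniform. Averaging over them makes all orientations uniform by Lemma 1. This proves perfect concealment.

By (1), the difference $v'_{ij}-s_j\mu_{ij}/\sqrt{2\pi}$ equals

$$\big(v'_{ij}-\mathbb E[v'_{ij}\mid X,s]\big)+\tfrac12v_{ij}+s_j\mu_{ij}\Big(\tfrac12|v_{ij}|-\tfrac1{\sqrt{2\pi}}\Big).$$

Fix $i$ and $s$. Each of the three terms forms an orthogonal family in $L^2$ as $j$ varies, with second moments at most one. For the third family this uses $\chi_i^2=1$. Since $\sum_{j\in J}\mu_{ij}e_j=\sqrt{2\pi n}\,\Theta\chi_i\iota$, we obtain

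$$\Big\|n^{-1/2}\sum_{j\in J}v'_{ij}s_je_j-\Theta\chi_i\iota\Big\|_{L^2}\le3m\sqrt{|J|/n}=O(mn^{-1/8}).$$

The $J$-entries of the interface also enter when a core row reads $E$ and when $D$ reads a write column. Those rows and columns have independent centred entries and are independent of $s$. The resulting vectors therefore have $L^2$ norm at most $m\sqrt{|J|/n}$. There are $O(mk)$ error vectors in total. By Markov's inequality, all have norm at most $1/k$ with probability at least $1-\delta/3$.

**Step 4: estimate the couplings.** Define

$$\begin{aligned}
P_{i\beta}&=c_\beta[v_i',p_\beta]\,\mathbf 1_{\beta\prec i},&H_{ii'}&=k^{-1/2}[v_i',u_{i'}']\,\mathbf 1_{i'\prec i},\\
Q_{\alpha i}&=k^{-1/2}[r_\alpha,u_i']\,\mathbf 1_{i\prec\alpha},&B_{\alpha\beta}&=c_\beta\Gamma_{\alpha\beta}\,\mathbf 1_{\beta\prec\alpha}.
\end{aligned}$$

These are functions of $(X,M,Z)$ and the conditioned signs, so we may compute under the null law. Fix a core satisfying (2). The tuples $(u_i,v_i,u_i',v_i')$ are then i.i.d., and the completed entries are independent, centred and sub-Gaussian.

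A subscript $\mathcal A$ restricts an adapter index to the active set. We claim that, with probability at least $1-\delta/3$:

1. The entries of $P$ are $\tilde O(1)$, and those of $H$ and $Q$ are $\tilde O(k^{-1/2})$.
2. $\|H_{\mathcal{AA}}\|=\tilde O(k^{-1/4})$.
3. The entries of $H\mathbf 1_{\mathcal A}$ and $Q\mathbf 1_{\mathcal A}$ are $\tilde O(k^{-1/4})$.
4. $\|B+Q_{\mathcal A}P_{\mathcal A}-G\|=\tilde O(k^{-1/4})$.

Claim 1 follows from Bernstein's inequality and a union bound.

For claim 2, fix unit vectors $\xi,\xi'$ indexed by the $K$ assigned neurons. The quantity $[\sum_i\xi_iv_i',\sum_i\xi_i'u_i']$ is a normalised sum of $n$ independent centred sub-exponential variables. Its tail is at most $2e^{-ct^2}$ for $t\le\sqrt n$. Taking $1/4$-nets bounds the norm of the matrix $([v_i',u_{i'}'])$ on assigned neurons by $\tilde O(k^{1/4})$. The matrix $\sqrt k\,H_{\mathcal{AA}}$ is a sum of at most $m$ of its zero-padded submatrices.

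For claim 3, negating one neuron's tuple preserves both its law and its membership of $\mathcal A$. Multiply the tuples by independent uniform signs and apply Hoeffding's inequality to each row sum. By claim 1, each row of $H$ or $Q$ restricted to $\mathcal A$ has norm $\tilde O(k^{-1/4})$, which gives the bound.

For claim 4, the null law gives $\mathbb E[u_i'v_i'^\top\mid u_i,v_i]=u_iv_i^\top/4$. Also $\mathbb E[u\operatorname{sgn}\langle r,u\rangle]=\sqrt{2/\pi}\,r/\|r\|$ for standard Gaussian $u$. A neuron assigned to $(\alpha,\beta)$ therefore satisfies

$$\mathbb E\big[\mathbf 1_{i\in\mathcal A}\,u_i'v_i'^\top\big]=\frac{\operatorname{sgn}\Delta_{\alpha\beta}}{4\pi}\,\frac{r_\alpha p_\beta^\top}{\|r_\alpha\|\|p_\beta\|}.$$

By (2), for $\beta\prec\alpha$ the entry $(Q_{\mathcal A}P_{\mathcal A})_{\alpha\beta}$ has mean $c_\beta\Delta_{\alpha\beta}+\tilde O(k^{-1/2})$, and $c_\beta\Delta_{\alpha\beta}=G_{\alpha\beta}-B_{\alpha\beta}$. This entry is a sum of at most $K$ independent terms with second moments $O(1/k)$. Chebyshev's inequality gives the claim, since all other entries vanish.

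**Step 5: evaluate the network.** Work on the three good events. Restoring the $J$-entries of the interface adds the bias $\Theta\chi$, because each token's first coordinate is $1$. It also changes entries of $P,Q,B$ by at most $1/k$, which preserves claims 1–4. Absorb these changes into the matrices. At each token, the random network then satisfies exactly

$$y=\Theta\chi+Pa+Hg,\qquad g=\sigma(y),\qquad z=Ba+Qg,\tag{3}$$

where $y$ and $g$ are the adapter pre-activations and activations. Since $H$ is strictly triangular, (3) has a unique solution for every vector $a$.

Suppose $\|a\|\le2m$. Put $g=0$ outside $\mathcal A$ and $g_{\mathcal A}=\Theta\mathbf 1+\tilde g$, where

$$\tilde g=(I-H_{\mathcal{AA}})^{-1}\big(P_{\mathcal A}a+\Theta H_{\mathcal{AA}}\mathbf 1\big).$$

Claims 1–3 give $\|\tilde g\|=\tilde O(k^{1/4})$ and $\|\tilde g-P_{\mathcal A}a\|=\tilde O(k^{1/8})$. Define $y$ by the first equation of (3). Then $y_{\mathcal A}=g_{\mathcal A}$, and every neuron satisfies

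$$|y_i-\Theta\chi_i|\le|(Pa)_i|+\Theta|(H\mathbf 1_{\mathcal A})_i|+\|H_{i\mathcal A}\|\|\tilde g\|=\tilde O(1)<\Theta.$$

Hence $g=\sigma(y)$, so this is the solution of (3). By claims 1, 3 and 4,

$$z-Ga=(B+Q_{\mathcal A}P_{\mathcal A}-G)a+\Theta Q\mathbf 1_{\mathcal A}+Q_{\mathcal A}(\tilde g-P_{\mathcal A}a)$$

has norm $\tilde O(k^{-1/8})\le\varepsilon/\Lambda$.

Finally, induct over the core blocks. Suppose that, before block $\ell$, the random network follows the target recursion with errors at most $\varepsilon/\Lambda$. Stability gives $\|(a_0,\dots,a_{\ell-1})\|\le m+1\le2m$ at every token. The vector $z_\ell$ depends only on these coordinates. Applying the last bound with the later coordinates set to zero shows that the error at block $\ell$ is also at most $\varepsilon/\Lambda$. After $\ell=L+1$, stability gives $\|F-f\|\le\varepsilon$. ∎

*Proof of Corollary 3.* Draw private uniform signs $t$. Let $X^t$ be $X$ with every read matrix multiplied on the right, and every write matrix on the left, by $\operatorname{diag}(t)$. Then $X^t$ is standard Gaussian and independent of $t$. Run the rule of Theorem 2 on $X^t$ with key $t$, and apply the resulting mask to $X$.

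The triple $(X^t,M,Z^t)$ has the null law, and invariant statistics take the same value on it as on $(X,M,Z)$. The two networks differ only by a change of residual basis, so they compute the same function. ∎

### A.3 Passing the key through a plain network

Put $s^0=s$ and draw private uniform labels $s^1,\dots,s^L\in\{\pm1\}^n$. Let $\kappa^\ell$ be a matrix shaped like $W_\ell$ that depends only on $s^\ell$, and is constant for $\ell=L+1$. Call it *admissible* if it is supported on a fixed set of $K_\ell$ rows and its entries are at most $1/(6\sqrt{K_\ell})$ in magnitude.

Independently of $X$, draw the orientations of column $j$ in layer $\ell$ from $\mathcal L_{s_j^{\ell-1}}(\sqrt{2\pi}\,\kappa^\ell_{\cdot j})$. Given the labels, their joint density is

$$\prod_{\ell,j}\big(1+s_j^{\ell-1}\psi_{\ell j}\big),$$

where $\psi_{\ell j}$ involves no label other than $s^\ell$. Averaging over $s^0$, then $s^1$, and so on, gives one. The rule is therefore perfectly concealed.

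Given the labels, the completed columns are independent. Each has law at most twice its null law, and (1) gives

$$\mathbb E[(W_\ell)_{ij}\mid\text{labels}]=s_j^{\ell-1}\kappa^\ell_{ij}.\tag{4}$$

Unconditionally, the matrices have the null law. Multiplying their norms and using $\|E\|=\sqrt n$ gives

$$\mathbb E\operatorname{Lip}(z_\ell)^2\le C^\ell n.\tag{5}$$

*Proof of Theorem 4.* Pad the target's hidden layers to width $m$, and denote their activations by $y_\ell$, with $y_0=x$. Put $A=C_1^Lm^{3/2}/(\varepsilon\delta)$ for a large absolute $C_1$, and

$$k_1=\Big\lfloor\frac n{18A^2m^3}\Big\rfloor,\qquad k_\ell=\Big\lfloor\frac{k_{\ell-1}^2}{72mn}\Big\rfloor.$$

Under the width hypothesis, induction gives $k_\ell\ge144mn\,(5184A^2m^4)^{-2^{\ell-1}}\ge A^2$ for $\ell\le L+1$.

In hidden layer $\ell$, fix disjoint sets $I_{\ell1},\dots,I_{\ell m}$ of $k_\ell$ neurons each, and write $t_i=\mathbf 1\{s_i^\ell=1\}$. For $i\in I_{\ell a}$ set

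$$\kappa^1_{ij}=\frac{At_i(T_1e_j)_a}{\sqrt{2n}},\qquad\kappa^\ell_{ij}=\frac{\sqrt{2n}\,t_i(T_\ell)_{ab}}{k_{\ell-1}}\quad(\ell\ge2,\ j\in I_{\ell-1,b}).$$

Use the second formula with $t_i=1$ for the output row, and set all other entries to zero. The choice of $k_\ell$ makes these matrices admissible. Define

$$\hat y_0=x,\qquad\hat y_{\ell a}=\frac2{Ak_\ell}\sum_{i\in I_{\ell a}}s_i^\ell h_{\ell i}.$$

By (4), for $i\in I_{\ell a}$,

$$z_{\ell i}=At_i(T_\ell\hat y_{\ell-1})_a+\xi_i(x),$$

where $\xi_i$ is $\sqrt{2/n}$ times the inner product of $h_{\ell-1}(x)$ with the centred row. Given the labels and earlier layers, that row has independent sub-Gaussian entries. Also $\xi_i(0)=0$. Dudley's inequality on the unit ball, together with (5), gives $\mathbb E\sup_x|\xi_i|\le C^\ell\sqrt m$.

Put $\rho_a=2k_\ell^{-1}\sum_{i\in I_{\ell a}}t_i$. This variable is independent of $\hat y_{\ell-1}$, and $\mathbb E|\rho_a-1|\le k_\ell^{-1/2}\le1/A$. Since $\sigma$ is $1$-Lipschitz and positively homogeneous,

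$$\big|\hat y_{\ell a}-\rho_a\,\sigma(T_\ell\hat y_{\ell-1})_a\big|\le\frac2{Ak_\ell}\sum_{i\in I_{\ell a}}|\xi_i|.$$

Thus $\epsilon_\ell=\mathbb E\sup_x\|\hat y_\ell-y_\ell\|$ satisfies

$$\epsilon_\ell\le\epsilon_{\ell-1}+\frac mA(1+\epsilon_{\ell-1})+\frac{2C^\ell m^{3/2}}A,\qquad\epsilon_0=0.$$

At the output, $\mathbb E\sup_x|F/A-f|\le\epsilon_L+C^{L+1}\sqrt m/A$. This is at most $\varepsilon\delta$ when $C_1$ is large. Markov's inequality finishes the proof. ∎

*Proof of Theorem 5(a).* Take the admissible matrices

$$\kappa^1_{ij}=\frac{s_i^1\langle e_j,x\rangle}{6m\sqrt n},\qquad\kappa^\ell_{ij}=\frac{s_i^\ell}{6\sqrt n}\quad(2\le\ell\le L),\qquad\kappa^{L+1}_j=\frac16.$$

Put $o_0=1/m$ and $o_\ell=\langle s^\ell,h_\ell\rangle/n$. By the sign symmetry noted in §A.1, the vector $\tilde z=s^\ell\odot z_\ell$ is independent of $s^\ell$. By (4), each of its coordinates has mean $\sqrt2\,o_{\ell-1}/6$ given the earlier layers and labels. Moreover,

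$$o_\ell=\frac1{2n}\sum_i\tilde z_i+\frac1{2n}\sum_is_i^\ell|\tilde z_i|.$$

Each column sum of $\operatorname{diag}(s^\ell)W_\ell$ has conditional second moment at most $2n$. The first term therefore has conditional variance at most $\|h_{\ell-1}\|^2/n^2$. The second has second moment $\mathbb E\|z_\ell\|^2/(4n^2)$. With $\lambda=\sqrt2/12$, (5) gives

$$\|o_\ell-\lambda o_{\ell-1}\|_{L^2}\le C^\ell/\sqrt n.$$

Similarly, $\|F-\sqrt{2n}\,o_L/6\|_{L^2}\le C^L$. Combining these bounds gives $\|F-\sqrt{2n}\,\lambda^L/(6m)\|_{L^2}\le C^L$. Chebyshev's inequality proves the claim. ∎

### A.4 The depth obstruction

*Proof of Theorem 5(b).* We may assume that $n$ and $L$ exceed absolute constants. We couple the networks for all $2^n$ keys and show that they forget the key.

Give each row $i$ of each layer a fresh standard Gaussian $g_i$, and define

$$\zeta_i(h)=\sum_jM_{ij}X_{ij}h_j+g_i\,\|(1-M_{i\cdot})\odot h\|.$$

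For $t\in\{\pm1\}^n$, start a chain at the unit vector $\operatorname{diag}(t)E^0x/\sqrt n$. In each hidden layer apply $h\mapsto\sigma(\zeta(h))/\|\sigma(\zeta(h))\|$, with $0/0=0$. All chains use the same Gaussians. Given $(X,M,s)$, the sign of $F(x)$ has the same law as the sign of the output-row value $\zeta$ on chain $s$.

**Step 1: the chain does not collapse.** Except with probability $CLe^{-cn}$, every hidden layer has $\|M\odot X\|\le C\sqrt n$ and at least $0.4n$ pruned entries in each column. On this event, every unit vector $h$ satisfies

$$\sum_i\|(1-M_{i\cdot})\odot h\|^2\ge0.4n.$$

Each summand is at most one, so at least $0.2n$ of them are at least $1/4$. At most $n/16$ coordinates of $(M\odot X)h$ exceed $4C$ in magnitude. Hence at least $n/10$ rows have $\zeta_i(h)\ge1$ with probability bounded below, independently over $g$. For some $c_0>0$, it follows that

$$\|\sigma(\zeta(h))\|^2\ge c_0n$$

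except with probability $e^{-cn}$. Call such a step *live*. Since $g$ is independent of $(X,M,s)$, all steps of the chains $s$ and $\mathbf 1$ are live except with probability $CLe^{-cn}$.

**Step 2: one layer contracts in high moments.** Fix nonnegative unit vectors $h,h'$ at distance $\omega>0$, and take one layer under the null law. Let $b,b'$ be their restrictions to the pruned coordinates of row $i$. Given the mask, $(\zeta_i(h),\zeta_i(h'))$ is centred Gaussian with unit variances. Its difference has variance

$$\omega^2-2\big(\|b\|\|b'\|-\langle b,b'\rangle\big).$$

Since $\|b\|,\|b'\|\le1$, the subtracted term is at least

$$\|b\|^2\|b'\|^2-\langle b,b'\rangle^2=\sum_{j<j'}(b_jb'_{j'}-b_{j'}b'_j)^2.$$

Each pair of coordinates is pruned with probability $1/4$. The expectation of this sum is therefore $(1-\langle h,h'\rangle^2)/4\ge\omega^2/8$, where we used $\langle h,h'\rangle\ge0$.

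Put $u=\sigma(\zeta(h))$ and $u'=\sigma(\zeta(h'))$. For all real $z,z'$,

$$(\sigma(z)-\sigma(z'))^2+(\sigma(-z)-\sigma(-z'))^2\le(z-z')^2.$$

By symmetry, $Y=\|u-u'\|^2/(n\omega^2)$ has mean at most $7/16$. It is an average of $n$ independent variables with bounded sub-exponential norm. Bernstein's inequality gives $\|Y\|_{L^{2p}}\le0.45$ for $1\le p\le c_1n$. Also, both $\|u\|^2$ and $\|u'\|^2$ exceed $0.48n$ except with probability $2e^{-c_2n}$.

The distance $\omega_+$ after normalisation satisfies $\omega_+^2\le\|u-u'\|^2/(\|u\|\|u'\|)$. Split according to whether both squared norms exceed $0.48n$, and use Cauchy–Schwarz on the exceptional event. This gives

$$\mathbb E\big[(\omega_+/\omega)^{2p};\ \text{both steps live}\big]\le(15/16)^p+\sqrt2\,(0.45/c_0)^pe^{-c_2n/2}\le0.95^p\tag{6}$$

for $p=\lfloor c_3n\rfloor$, with $c_3>0$ sufficiently small.

**Step 3: take a union over keys.** For fixed $t$, let $\omega_\ell$ be the distance between chains $t$ and $\mathbf 1$ after layer $\ell$. Then $\omega_1^2\le2$, and chains that meet stay together. Perfect concealment makes the layers independent, so (6) applies successively to layers $2,\dots,L$. By Markov's inequality,

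$$\Pr\{\text{both chains live},\ \omega_L^2>2\cdot0.96^{L-1}\}\le(95/96)^{p(L-1)}\le4^{-n}.$$

A union bound covers all $2^n$ values of $t$. It therefore covers $s$, whatever its dependence on the mask.

The output-row values of chains $s$ and $\mathbf 1$ differ by at most $(\|X_{L+1}\|+|g|)\,\omega_L$. Outside an event of probability $CLe^{-cn}$, both chains are live and this difference is at most $C\sqrt n\,e^{-cL}$. Given that chain $\mathbf 1$ is live, its output-row value is standard Gaussian. That value exceeds $-C\sqrt n\,e^{-cL}$ with probability at most $\frac12+C\sqrt n\,e^{-cL}$. ∎

### A.5 Optimal margins and audits

*Proof of Theorem 6.* Write $S=2M-1$. For every rule,

$$r=\tfrac12\langle\gamma\odot h,X\rangle+\tfrac12\langle\gamma\odot h,S\odot X\rangle\le\tfrac12\langle\gamma\odot h,X\rangle+\tfrac12\Psi(S\odot X).\tag{7}$$

The variable $\langle\gamma\odot h,X\rangle$ is standard Gaussian. Under the null law, $S\odot X$ is a standard Gaussian vector, so $\mathbb Er\le w/2$ for concealed rules.

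The function $\Psi$ is $1$-Lipschitz. Under the null law, $\Psi(S\odot X)$ therefore deviates from $w$ by more than $t$ in a given direction with probability at most $e^{-t^2/2}$. If $r>w/2+t$, then (7) shows that either $\langle\gamma\odot h,X\rangle>t$ or the test fires. This proves (b).

To attain the bound, we use the gauge transformation of spin-glass theory (Nishimori, 2001). Draw uniform signs $S^0$, let $g^*$ attain the maximum in $\Psi(S^0\odot X)$, and set

$$S=\gamma\odot g^*\odot S^0.$$

Given $(X,S^0)$, the element $\gamma\odot g^*$ is uniform on $\mathcal G$. It is thus independent of $(X,S^0)$, so $S$ is uniform and independent of $X$. For this rule,

$$r=\tfrac12\langle\gamma\odot h,X\rangle+\tfrac12\Psi(S^0\odot X).$$

Taking expectations gives $w/2$, and the two lower-tail bounds give (a). ∎

*Proof of Proposition 7.* The first claim holds because $F\in\mathcal S$. If test $i$ fires, the projection of $f_i$ onto $\mathcal S$ has squared norm at least $3/4$. By Bessel's inequality, these squared norms sum to at most $\dim\mathcal S\le n$. At most $4n/3$ tests therefore fire on any $(E,W)$. ∎

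### A.6 Scope of the guarantees

The networks have no normalisation layers. Theorem 2 uses core blocks much narrower than its adapters, and a residual stream much wider than either. Its polynomial exponents are not optimised, and we make no claim that gradient-based discovery finds these masks.

The obstructions in Theorems 5 and 6 use the auditor's access to the mask. They need not hold for an auditor who sees only completed weights.

For plain networks, we determine the order of the depth threshold for one margin. For general targets, Theorem 4 reaches depth of order $\log\log n$ and Theorem 5 excludes depth beyond order $\log n$. The range between these remains open.
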